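# The Price of Latent Block Structure: Sharp Bounds for the Equivalence of A Posteriori and A Priori Blockmodeling with Two Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference about a stochastic two-blockmodel from the graph alone is compared with inference when the blocks are also observed. The block proportion ranges over a fixed closed interval inside (0,1). The edge probabilities are bounded away from 1 and within a constant factor of each other, but may be arbitrarily small. Let $J$ be the least Chernoff information about the color of one vertex. The two experiments are shown to be asymptotically equivalent if and only if $J\to\infty$, although correct recovery of all $n$ colors needs $J$ of order $\log n$. When $J\to\infty$ and $J\le\log n$, their Le Cam distance is $e^{-(1+o(1))J}$. If the observed graph must be kept and only colors may be added, the least possible error is $e^{-(1/2+o(1))J}$, and one draw from the posterior predictive distribution attains this exponent.

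An example shows that, without comparable edge probabilities, equivalence can fail for $J\sim(1-\gamma)\log n$, for any $0<\gamma<1$.

**Keywords:** Asymptotic equivalence; Colored graph; Deficiency; Imputation; Latent class model.

## 1. Introduction

In a priori blockmodeling the partition of the vertices into blocks, or colors, is part of the data. In a posteriori blockmodeling only the edges are seen. A basic question is how much is lost by not seeing the colors.

Snijders and Nowicki (1997, Section 6) gave an answer for two blocks with fixed parameters. They constructed a function $F$ of the graph $\mathbf Y$ that equals the color vector $\mathbf X$ with probability tending to 1. Any procedure designed for $(\mathbf X,\mathbf Y)$ can then be applied to $(F(\mathbf Y),\mathbf Y)$, and asymptotically nothing is lost.

Later work extended this conclusion within the range where all colors can be recovered. Celisse, Daudin, and Pierre (2012) proved consistency of likelihood methods. Bickel, Choi, Chang, and Zhang (2013), whose result is the closest to ours, showed that the likelihood ratios of the latent and the complete model are asymptotically the same when the expected degree grows faster than $\log n$. Mariadassou and Tabouy (2020) extended this to sampled data. The limit of exact recovery is known. For degrees of logarithmic order it lies at $J\sim\log n$, where $J$ is the Chernoff information defined below (Abbe and Sandon 2015; Abbe, Bandeira, and Hall 2016; Mossel, Neeman, and Sly 2016). Below this limit, a fraction of roughly $e^{-J}$ of the vertices is necessarily misclassified (Zhang and Zhou 2016). Moment estimators remain available there (Bickel, Chen, and Levina 2011), but we know of no result giving equivalence with the complete data experiment.

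In this paper we determine how far the conclusion of Snijders and Nowicki extends. For comparable edge probabilities it holds exactly when $J\to\infty$. Up to $J=\log n$, the distance between the two experiments has the exponent of the probability of misclassifying *one* vertex, with no factor $n$. If the form $(F(\mathbf Y),\mathbf Y)$ is retained, then $F$ must be randomized below the recovery limit, and the exponent is halved. The exponent is then attained by the Bayesian prediction of their Section 7.3, provided that one draws from the predictive distribution instead of taking its mode.

## 2. Some Notation for Blockmodels

The colors $X_1,\dots,X_n\in\{1,2\}$ are independent, with probabilities $\theta_1=1-\theta$ and $\theta_2=\theta$. Given the colors, the edge indicators $Y_{ij}$ are independent with means $\eta_{X_iX_j}$, where $\eta_{12}=\eta_{21}$. Write $\vartheta=(\theta,\eta_{11},\eta_{12},\eta_{22})$ and $\rho=\max\eta_{kl}$. The law of $(\mathbf X,\mathbf Y)$ is $P_\vartheta$, and that of $\mathbf Y$ is $P^Y_\vartheta$. For $0<\kappa<1/2$, let $\Theta(\kappa)$ be the set of parameters with

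$$\kappa\le\theta\le1-\kappa,\qquad 0<\kappa\rho\le\eta_{kl}\le 1-\kappa\quad\text{for all }k,l. \tag{1}$$

The *Chernoff information* is

$$J(\vartheta)=\sup_{0<\lambda<1}\Big(-n\sum_{h=1}^2\theta_h\log B_h(\lambda)\Big),\qquad B_h(\lambda)=\eta_{1h}^{1-\lambda}\eta_{2h}^{\lambda}+(1-\eta_{1h})^{1-\lambda}(1-\eta_{2h})^{\lambda}.$$

We also use

$$b=\sqrt{\rho/n},\qquad D=b^{-2}\sum_h(\eta_{1h}-\eta_{2h})^2\le2n\rho .$$

The letters $c,C$ denote positive constants that depend only on quantities declared fixed. On $\Theta(\kappa)$ we have $cD\le J(\vartheta)\le CD$. For the first inequality take $\lambda=1/2$, and for the second bound $-\log B_h$ by the Kullback–Leibler divergence.

Let $n_k$ be the number of vertices of color $k$. Let $n_{kl}$ and $e_{kl}$ be the numbers of pairs and of edges with colors $k,l$. The complete data maximum likelihood estimator

$$T=(n_2/n,\ e_{11}/n_{11},\ e_{12}/n_{12},\ e_{22}/n_{22}),\qquad 0/0=0,$$

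is sufficient for $(\mathbf X,\mathbf Y)$. Parameters and values of $T$ are measured in the *standard coordinates*

$$(\sqrt n\,\theta,\ n\sqrt{\eta_{11}},\ n\sqrt{\eta_{12}},\ n\sqrt{\eta_{22}}),$$

with the maximum norm $\|\cdot\|$. For $\vartheta\in\Theta(\kappa)$, $n\rho\ge1$ and large $n$, Bernstein's inequality gives

$$P_\vartheta(\|T-\vartheta\|>u)\le Ce^{-cu^2}\qquad(0\le u\le\log^4n). \tag{2}$$

Interchanging the names of the colors defines an isometry $t\mapsto t^*$. We put $d(t,t')=\min(\|t-t'\|,\|t^*-t'\|)$.

## 3. Asymptotic Equivalence of Latent and Observed Blocks

The graph carries no information about the names of the colors. The a priori observer is therefore given the two blocks with names assigned by a coin toss, so that the data have law $\bar P_\vartheta=\frac12(P_\vartheta+P_{\vartheta^*})$.

**Definition 1.** *A* simulation *is a Markov kernel $\mathcal K$, not depending on $\vartheta$, from graphs to colored graphs. A* completion *is a simulation that leaves the graph unchanged. The* error *of $\mathcal K$ on a parameter set $\Theta_n$ is*

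$$\sup_{\vartheta\in\Theta_n}\ \sup_{E}\ |(\mathcal KP^Y_\vartheta)(E)-\bar P_\vartheta(E)| .$$

*The least error of a simulation is denoted by $\delta_n^{S}$, and that of a completion by $\delta_n^{C}$.*

Thus $\delta_n^S\le\delta_n^C$, and $\delta_n^S$ is the distance of Le Cam (1964) between the two experiments. For any loss with values in $[0,1]$, every a priori procedure has an a posteriori counterpart whose risk is larger by at most $\delta_n^S$.

The *Bayesian completion* draws $\mathbf X$ from its posterior predictive distribution given $\mathbf Y$, under the uniform prior on $[0,1]^4$. Apart from the naming of colors, this is the distribution considered by Snijders and Nowicki (1997).

**Theorem 1.** *Fix $\kappa$ and a closed interval $\mathcal I$ of positive length. Let $\Theta_n=\mathcal I\times\mathcal H_n\subset\Theta(\kappa)$, where $\mathcal H_n$ is any nonempty set of values of $\eta$, and put $J_n=\inf_{\Theta_n}J(\vartheta)$.*

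*(a) The statements $\delta_n^S\to0$, $\delta_n^C\to0$, and $J_n\to\infty$ are equivalent.*

*(b) If $J_n\to\infty$ and $J_n\le\log n$, then*

$$\delta_n^S=e^{-(1+o(1))J_n},\qquad\delta_n^C=e^{-(1/2+o(1))J_n},$$

*and the error of the Bayesian completion is $e^{-(1/2+o(1))J_n}$.*

**Remarks.**

1. If a completion chooses the partition as a function of $\mathbf Y$, its error at $\vartheta$ is exactly the probability that the partition is wrong. A deterministic $F$ therefore cannot go beyond exact recovery.
2. If $\eta=\rho_nS$ for a fixed positive matrix $S$ with distinct rows, then $J_n$ has the order of the expected degree. Equivalence holds when the degree diverges, however slowly, and fails when it is bounded.
3. The set $\mathcal H_n$ may be a single point. The lower bounds thus hold at every level of sparsity, even when $\eta$ is known.

All proofs are given in the Appendix.

## 4. Estimation of the Sufficient Statistic

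The upper bounds rest on recovering $T$, rather than $\mathbf X$, to within a small fraction of its standard error. The construction combines familiar devices: the cut norm for sparse graphs (Guédon and Vershynin 2016), likelihood refinement of a rough coloring (Gao, Ma, Zhang, and Zhou 2017), sample splitting (Schick 1986), and the misclassification correction of Rogan and Gladen (1978).

Fix $\kappa$ and $0<\gamma<1/10$. Divide the vertices into $\lceil4/\gamma\rceil$ groups whose sizes differ by at most 1. A *fold* $A$ is one group or the union of two, and $R$ denotes its complement. Let $M(\mathbf x,\eta)$ be the matrix $(\eta_{x_ix_j})$, diagonal included, and let $\|M\|_\square=\max_{S,S'}|\sum_{S\times S'}M_{ij}|$. The following steps are carried out for each fold.

1. *Rough coloring.* On $R$, choose $(\check{\mathbf x},\check\eta)$ minimizing $\|\mathbf Y-M(\check{\mathbf x},\check\eta)\|_\square$. Call the color classes $R_1,R_2$, and put $\check b=(\max\check\eta_{kl}/n)^{1/2}$.

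2. *Classification.* For $i\in A$, let $Z_i=(Z_{i1},Z_{i2})$ count its neighbors in $R_1$ and $R_2$. For a row $q_k=(q_{k1},q_{k2})$, let $Q_{q_k}=\mathrm{Bin}(|R_1|,q_{k1})\otimes\mathrm{Bin}(|R_2|,q_{k2})$. Let $\hat X_i$ be a color $k$ maximizing $Q_{\check\eta_k}(Z_i)$, and let $\mathcal S_k$ be the set of counts classified as $k$.

3. *Error rates.* Put
$$g_k(z)=\Big(1,\ \frac{z_1/|R_1|-\check\eta_{k1}}{\check b},\ \frac{z_2/|R_2|-\check\eta_{k2}}{\check b}\Big),\qquad G=(g_11_{\mathcal S_1},\,g_21_{\mathcal S_2}).$$
Let $\Gamma(\theta',q)$ be the mean of $G$ under $\theta_1'Q_{q_1}+\theta_2'Q_{q_2}$, and let $\bar G$ be the average of $G(Z_i)$ over $A$. Minimize $|\Gamma-\bar G|$ over the set $\mathcal N$ given by $\kappa\le\theta'\le1-\kappa$ and $|q_{kh}-\check\eta_{kh}|\le C_1\check b$, where $C_1$ is a sufficiently large constant. With $\hat q$ the minimizing $q$, put $\hat\alpha_k=Q_{\hat q_k}(\mathcal S_k^c)$.

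4. *Weights.* Put
$$W_{i2}=\frac{1\{\hat X_i=2\}-\hat\alpha_1}{1-\hat\alpha_1-\hat\alpha_2},\qquad W_{i1}=1-W_{i2}.$$

The names in different folds are then matched by majority agreement of their rough colorings with that of the first fold. The estimator $\hat T$ has components

$$\hat\theta=\frac1n\sum_iW_{i2},\qquad\hat\eta_{kl}=\frac{\sum_{i\ne j}W_{ik}W_{jl}Y_{ij}}{\sum_{i\ne j}W_{ik}W_{jl}},$$

where each term uses the smallest fold containing its vertices. If a step is undefined or the result lies outside $[0,1]^4$, a fixed value is returned.

**Proposition 1.** *There are constants $J_0,C$, depending on $\kappa$ and $\gamma$, with the following property. If $J_0\le J\le\log n$, $\vartheta\in\Theta(\kappa)$, $J(\vartheta)\ge J$, and $1\le u\le\log^2n$, then*

$$P_\vartheta\big(d(\hat T,T)>u^2e^{-(1-4\gamma)J/2}\big)\le Ce^{-u}.$$

In particular, along any sequence in $\Theta(\kappa)$ with $J(\vartheta)\to\infty$, we have $d(\hat T,T)\to0$ in probability. Up to naming, $\hat T$ then has the same normal limit law as the complete data estimator.

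## 5. From Estimation to Equivalence

Suppose that $\hat T$ is within $r$ standard errors of $T$. A posterior distribution computed from $\hat T$ is then wrong by about $r$. This governs the error of a completion, which is a random imputation in the sense of Rubin (1987).

A decision based on $\hat T$ loses only about $r^2$. The Bayes action changes appreciably only when $T$ is within $r$ of a point of indifference, and the loss there is of order $r$. A similar gain is known for plug-in classifiers under a margin assumption (Audibert and Tsybakov 2007). Here no such assumption is needed, because convexity supplies it for all priors and bounded losses at once (Lemma 3). Le Cam's minimax argument turns this bound into a simulation. Taking $r\approx e^{-J/2}$ gives the two exponents of Theorem 1.

## 6. Example: A Rare Type of Edge

The comparability of the edge probabilities in (1) cannot be dropped. A few edges between the blocks are evident to an observer of the colors, but in the graph they can be hidden among the vertices of degree one.

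**Theorem 2.** *Fix $\theta,\gamma\in(0,1)$ and put $p=(1-\gamma)\log n/(n\theta_1)$. Let $\vartheta_0=(\theta,p,0,0)$ and $\vartheta_1=(\theta,p,n^{-2},0)$. Both have Chernoff information $(1-\gamma+o(1))\log n$. Nevertheless, on any parameter sets containing them,*

$$\liminf_{n\to\infty}\delta_n^S\ge\tfrac12(1-e^{-\theta_1\theta_2}).$$

## 7. Discussion

Under (1), correct recovery of the colors is far more than is needed for a posteriori inference to match a priori inference. At $J_n=\frac12\log n$, for example, about $\sqrt n$ vertices are misclassified. Yet the distance between the experiments is $n^{-1/2+o(1)}$, and the graph with one predictive draw of the colors is within $n^{-1/4+o(1)}$ of genuine complete data. Without comparability, Theorem 2 shows that no condition on $J$ below the threshold $\log n$ suffices, to first order.

The results concern two blocks, and the exponents are established only for $J_n\le\log n$. No claim is made about computing time: Step 1 is an exhaustive search, and the optimal simulation comes from a minimax argument. The case of a growing number of blocks remains open.

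## Appendix

### Two auxiliary lemmas

For any parameters, let $\bar p$ be the average entry of $M(\mathbf X,\eta)$. Bernstein's inequality and a union bound over the $4^n$ rectangles give, with conditional probability at least $1-e^{-n}$ given $\mathbf X$,

$$\|\mathbf Y-M(\mathbf X,\eta)\|_\square\le Cn\sqrt{1+n\bar p}. \tag{3}$$

If $n\rho\ge1$, the right side is at most $C_0n^2b$ for an absolute constant $C_0$.

**Lemma 1.** *Let $\vartheta\in\Theta(\kappa)$. Let $\mathbf x$ color at most $n$ vertices, with both classes of size at least $\kappa n/4$. Suppose $\|M(\mathbf x,\eta)-M(\mathbf x',\eta')\|_\square\le C'n^2b$ for a fixed $C'$. If $D$ is large enough, then after a possible renaming in $(\mathbf x',\eta')$ we have $|\eta'_{kl}-\eta_{kl}|\le Cb$, and $\mathbf x,\mathbf x'$ differ in at most $Cn/\sqrt D$ places.*

*Proof.* Let $h(k)$ be the majority value of $\mathbf x'$ on class $k$ of $\mathbf x$, and put $S_k=\{i:x_i=k,\ x_i'=h(k)\}$. The rectangles $S_k\times S_l$ give $|\eta_{kl}-\eta'_{h(k)h(l)}|\le Cb$. If $h(1)=h(2)$ this forces $D\le C$, so we may take $h(k)=k$.

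Choose $l$ with $|\eta_{1l}-\eta_{2l}|\ge b\sqrt{D/2}$. For $S=\{i:x_i=1,\ x_i'=2\}$, the rectangle $S\times S_l$ gives $|S|(b\sqrt{D/2}-Cb)\le Cnb$. The other kind of disagreement is treated in the same way. ∎

Define $f_\lambda(p,v,w)=p(w/v)^\lambda+(1-p)\big((1-w)/(1-v)\big)^\lambda$.

**Lemma 2.** *Let $\vartheta\in\Theta(\kappa)$ with $D$ large, and let $\lambda$ attain $J(\vartheta)$. Suppose that $q_{kh}$ and $\eta'_{kh}$ are within $C'b$ of $\eta_{kh}$, and that $(1-\gamma)n\theta_h\le N_h\le n$. Then both*

$$\prod_hf_\lambda(q_{1h},\eta'_{1h},\eta'_{2h})^{N_h}\quad\text{and}\quad\prod_hf_{1-\lambda}(q_{2h},\eta'_{2h},\eta'_{1h})^{N_h}$$

*are at most $\exp(-(1-\gamma)J(\vartheta)+C\sqrt D)$.*

*Proof.* At $q=\eta'=\eta$ the values of $f$ equal $B_h(\lambda)\in[\kappa,1]$. In the region concerned, each partial derivative of $f$ is a bounded multiple of the difference of two terms of the form $1+O(b\sqrt D/\rho)$. Hence $\log f$ changes by $O(b^2\sqrt D/\rho)=O(\sqrt D/n)$. ∎

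### Proof of Proposition 1

Fix a fold. Outside an event of probability $Ce^{-cn}$, inequality (3) holds on $R$, and the color proportions in $R$ are as close to $\theta_1,\theta_2$ as we require. Condition on such colors and edges in $R$, and name the rough classes as in Lemma 1. That lemma also shows that the matching of folds reproduces these names, up to one global interchange. For large $J_0$ we have $|R_h|\ge(1-\gamma)n\theta_h$ and $b/2\le\check b\le2b$.

*Classification.* The pairs $(X_i,Z_i)$, $i\in A$, are now i.i.d. Let $P_k$ be the law of $Z_i$ given $X_i=k$. Under $P_k$, the coordinate $Z_{ih}$ is a sum of independent Bernoulli variables with some average probability $p_{kh}$. By Lemma 1, $|p_{kh}-\eta_{kh}|\le CD^{-1/2}\cdot b\sqrt D=Cb$. Thus $(\theta,p)\in\mathcal N$ if $C_1$ is large.

Put $\alpha_k=P_k(\mathcal S_k^c)$. Markov's inequality for a power of the likelihood ratio and Lemma 2 give, throughout $\mathcal N$,

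$$\alpha_k,\ Q_{q_k}(\mathcal S_k^c)\ \le\ \bar\alpha:=e^{-(1-2\gamma)J(\vartheta)}. \tag{4}$$

For $\alpha_k$ we have also used the arithmetic-geometric mean inequality, $f$ being affine in its first argument.

Ehm (1991) proved that a sum of $N$ independent Bernoulli variables with probabilities $p_j$ and average $\bar p$ is within $\sum_j(p_j-\bar p)^2/((N+1)\bar p(1-\bar p))$ of $\mathrm{Bin}(N,\bar p)$ in total variation. Consequently

$$\|P_k-Q_{p_k}\|_{TV}\le CD/n. \tag{5}$$

*Error rates.* Write $QH$ for the mean of $H$ under $Q$. We use the inequality

$$|QH-Q'H|\le\big(\sqrt{Q|H|^2}+\sqrt{Q'|H|^2}\big)\,\|\sqrt Q-\sqrt{Q'}\|_2 . \tag{6}$$

For $Q_{q_k}$ and $Q_{q'_k}$ from $\mathcal N$, the last factor is at most $C|q_k-q'_k|/b$. Under these laws and under $P_1,P_2$, the coordinates of $g_1,g_2$ have subexponential norm at most $C\sqrt D$.

Give $\mathcal N$ the metric $|\theta'-\theta''|+|q-q'|/\check b$. The map

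$$\Gamma_0(\theta',q)=(\theta'_kQ_{q_k}g_k)_{k=1,2}=\big(\theta'_k\,(1,(q_k-\check\eta_k)/\check b)\big)_{k=1,2}$$

has a $C$-Lipschitz inverse. Moreover $\Gamma-\Gamma_0=\sum_k\theta_k'Q_{q_k}H_k$, where $H_k$ vanishes on $\mathcal S_k$ and $|H_k|\le|g_1|+|g_2|$. By (4) and Cauchy–Schwarz, $Q_{q_k}|H_k|^2\le CD\bar\alpha^{1/2}$. By (6), $\Gamma-\Gamma_0$ therefore has Lipschitz constant at most $C\sqrt D\,\bar\alpha^{1/4}$, which is small. So $\Gamma$ also has a $C$-Lipschitz inverse.

Bernstein's inequality, (5), and (6) give $|\bar G-\Gamma(\theta,p)|\le CDu/\sqrt n$, except with probability $Ce^{-u}$. Hence $|\hat q-p|/b\le CDu/\sqrt n$. Put $\beta=\sqrt{\bar\alpha}+n^{-1/2}$. Another application of (4)–(6) yields

$$|\hat\alpha_k-\alpha_k|\le CDu\beta/\sqrt n. \tag{7}$$

*Weights.* Put $\xi_i=W_{i2}-1\{X_i=2\}$. If $X_i=k$, then

$$\xi_i=(-1)^{k-1}\frac{1\{\hat X_i\ne k\}-\hat\alpha_k}{1-\hat\alpha_1-\hat\alpha_2}.$$

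Except with probability $Ce^{-u}$, for each group $V\subset A$ and each $k$,

$$\Big|\sum_{i\in V,\,X_i=k}\xi_i\Big|\le r_0\sqrt n,\qquad\sum_{i\in A}\xi_i^2\le nr_0^2. \tag{8}$$

If $D\le\log^3n$, this holds with $r_0=CDu\beta$, by (7) and Bernstein's inequality for the number of misclassified vertices. If $D>\log^3n$, there is no misclassified vertex except with probability $n\bar\alpha\le e^{-u}$, and (8) holds with $r_0=2\sqrt n\,\bar\alpha$.

*Combining the folds.* By (8), $\sqrt n\,|\hat\theta-n_2/n|\le Cr_0$. Fix $k,l$ and put $a_{ij}=W_{ik}W_{jl}-1\{X_i=k,X_j=l\}$. The $\xi_i$ are bounded, so expanding the product and using (8) gives

$$\sum_{i\ne j}a_{ij}^2\le Cn^2r_0^2,\qquad\Big|\sum_{i\ne j}a_{ij}\phi(X_i,X_j)\Big|\le Cr_0n^{3/2}\max|\phi|$$

for every function $\phi$ of two colors.

Split $Y_{ij}-\eta_{kl}$ into $Y_{ij}-\eta_{X_iX_j}$ and $\eta_{X_iX_j}-\eta_{kl}$. The second part is $O(b\sqrt D)$. Given $\mathbf X$, the edges inside a fold are independent of that fold's weights, so Bernstein's inequality applies to the first part, fold by fold. Except with probability $Ce^{-u}$,

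$$\Big|\sum_{i\ne j}a_{ij}(Y_{ij}-\eta_{kl})\Big|\le Cn\sqrt\rho\;r_0(\sqrt D+\sqrt u)+Cu .$$

This bounds the difference between the numerators of $\hat\eta_{kl}-\eta_{kl}$ and $e_{kl}/n_{kl}-\eta_{kl}$, both written over ordered pairs. With the same exceptional probability, the second numerator is $O(un\sqrt\rho)$, while the denominators are of order $n^2$ and differ by $O(r_0n^{3/2})$. Since $n\rho\ge1$,

$$d(\hat T,T)\le C\big(r_0\sqrt{Du}+u/\sqrt n\big).$$

Now $D\le CJ(\vartheta)$ and $J\le\min(J(\vartheta),\log n)$. For either value of $r_0$ and large $J_0$, the right side is thus at most $u^2e^{-(1-4\gamma)J/2}$. ∎

### Proof of Theorem 1: the upper bound for simulation

Assume $J_n\to\infty$ and put $J=\min(J_n,\log n)$. Fix $\gamma$, construct $\hat T$ with $\kappa/2$ in place of $\kappa$, and set

$$r=J^4e^{-(1-5\gamma)J/2}.$$

For large $n$ we have $n^{-1/2}\le r\le1/12$. Call $\vartheta'$ *admissible* if $\vartheta'\in\Theta(\kappa/2)$ and $J(\vartheta')\ge(1-\gamma)J$. Proposition 1 shows that, for admissible $\vartheta'$,

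$$P_{\vartheta'}(d(\hat T,T)>r)\le Ce^{-J^2}. \tag{9}$$

Write $t=(t_0,t_{11},t_{12},t_{22})$ and $m(t)=P_t(T=t)$. Then $P_\vartheta(T=t)=m(t)e^{-\Delta(t,\vartheta)}$, where

$$\Delta(t,\vartheta)=n\,\mathrm{KL}(t_0,\theta)+\sum_{k\le l}n_{kl}(t_0)\,\mathrm{KL}(t_{kl},\eta_{kl}).$$

Here KL is the Bernoulli divergence and $n_{kl}(t_0)$ is a polynomial, so $\Delta$ is defined for real $t$ near $\vartheta$.

From now on we work in standard coordinates. Let $\chi:\mathbb R^4\to[0,1]$ be smooth, equal to 1 for $\|t\|\le1$ and to 0 for $\|t\|\ge2$. For $\vartheta\in\Theta_n$, let $w_\vartheta(t)$ be the average of the values of $\chi((\cdot-\vartheta)/J)\,e^{-\Delta(\cdot,\vartheta)}$ at $t$ and $t^*$. Three facts will be used.

(i) $m(t)w_\vartheta(t)\le\bar P_\vartheta(T=t)$, and $\sum_tm(t)w_\vartheta(t)\ge1-Ce^{-cJ^2}$ by (2).

(ii) $0\le w_\vartheta\le1$, $w_\vartheta$ vanishes where $d(t,\vartheta)\ge2J$, and its first and second derivatives are $O(J^2)$. Indeed, on $\|t-\vartheta\|\le2J$, direct differentiation gives $\nabla\Delta=O(J)$ and $\nabla^2\Delta=O(1)$.

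(iii) Within distance $4J$ of $\vartheta$ or $\vartheta^*$, a cube of side $s\ge n^{-1/2}$ has $m$-mass at most $Cs^4$. It contains at most $Cs^4\sqrt n(n\sqrt\rho)^3$ possible values of $T$, and Stirling's formula gives $m(t)\le Cn^{-1/2}(n\sqrt\rho)^{-3}$ for each.

**Lemma 3.** *Let $F_a$ be finitely many smooth functions on $\mathbb R^4$, and let $F=\min_aF_a$. For $r\le1/12$, define*

$$\mathcal R(z)=\max\{F_a(t)-F(t):\ \|t-z\|\le r,\ \|t'-t\|\le r,\ F_a(t')=F(t')\}.$$

*If all first and second partial derivatives of the $F_a$ are bounded by $L$ within distance 1 of a unit cube $\mathcal Q$, then $\int_{\mathcal Q}\mathcal R\le CLr^2$.*

*Proof.* Let $z_0$ be the center of $\mathcal Q$. On the enlarged cube, $\varphi(t)=2L|t-z_0|_2^2-F(t)$ is a maximum of convex functions. It is therefore convex, and it is $CL$-Lipschitz.

Take $t,t',a$ as in the definition of $\mathcal R(z)$, and put $t''=2t'-t$. We have $F_a(t)+F_a(t'')-2F_a(t')\le CLr^2$ and $F_a(t'')\ge F(t'')$. Hence

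$$F_a(t)-F(t)\le\varphi(t)+\varphi(t'')-2\varphi(t')+CLr^2 .$$

Subtracting a supporting affine function at $z$ changes no second difference, and it makes $\varphi\ge0=\varphi(z)$. Put $s=12r$. Both $t$ and $t''$ lie in the convex hull of the points $z\pm s\mathbf e_j$, where the $\mathbf e_j$ are the unit vectors. Therefore

$$\mathcal R(z)\le2\sum_{j=1}^4\big[\varphi(z+s\mathbf e_j)+\varphi(z-s\mathbf e_j)-2\varphi(z)\big]+CLr^2,$$

and this holds for the original $\varphi$ too. Integrated along coordinate $j$, the $j$th bracket telescopes to two boundary terms, each at most $s^2$ times the Lipschitz constant. ∎

The sample spaces are finite, so the minimax theorem gives

$$\delta_n^S=\sup_\pi\min_{\mathcal K}\sum_{(\vartheta,E)}\pi(\vartheta,E)\big[(\mathcal KP^Y_\vartheta)(E)-\bar P_\vartheta(E)\big],$$

where $\pi$ ranges over finitely supported distributions on pairs of a parameter in $\Theta_n$ and an event. Fix $\pi$. For each colored graph $a$, put

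$$F_a(t)=\sum_{(\vartheta,E)}\pi(\vartheta,E)\,1\{a\in E\}\,w_\vartheta(t).$$

Choose a minimizer $a(t)$ with $a(t^*)=a(t)$, and let $\mathcal K$ return $a(\hat T)$.

Given $T$, the law of the colored graph, and hence of $\hat T$, is free of $\vartheta$. By (i) and (9), it follows that

$$\sum\pi(\vartheta,E)\,\bar P_\vartheta(E)\ge\sum_tm(t)F(t),$$

$$\sum\pi(\vartheta,E)\,(\mathcal KP_\vartheta^Y)(E)\le\sum_tm(t)\max_{\|t'-t\|\le r}F_{a(t')}(t)+Ce^{-cJ^2}.$$

The difference of the summands at $t$ is at most $m(t)\mathcal R(z)$ for every $z$ within distance $r$ of $t$. It is zero unless $d(t,\vartheta)<2J$ for some $\vartheta$ in the support of $\pi$. Averaging over $z$ and using (iii), we bound the difference of the sums by $C\int\mathcal R$.

Tile $\mathbb R^4$ with unit cubes. By (ii), Lemma 3 applies to $\mathcal Q$ with $L=CJ^2\,\pi\{d(\mathcal Q,\vartheta)\le2J+1\}$. Each $\vartheta$ is counted for $O(J^4)$ cubes. Thus

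$$\delta_n^S\le CJ^6r^2+Ce^{-cJ^2}. \tag{10}$$

### The upper bound for the Bayesian completion

Fix $\vartheta\in\Theta_n$. Let $P_\Pi=\int_{[0,1]^4}P_{\vartheta'}\,d\vartheta'$, and let $\mu$ be the density of $\bar P_\vartheta$ with respect to $P_\Pi$. It is a function of $T$. The completed data have density $E_\Pi(\mu\mid\mathbf Y)$. The error at $\vartheta$ is therefore

$$\tfrac12E_\Pi|\mu-E_\Pi(\mu\mid\mathbf Y)|\le E_\Pi|\mu-\hat\mu|$$

for any function $\hat\mu$ of $\mathbf Y$.

We have $P_\Pi(T=t)=[(n+1)\prod_{k\le l}(n_{kl}+1)]^{-1}$. By Stirling's formula,

$$P_\Pi(T=t)=\nu\,m(t)\,(1+O(J/\sqrt n))\qquad\text{for }d(t,\vartheta)\le3J,$$

where $\nu$ does not depend on $t$ and has order $n^{-1/2}(\sqrt\rho/n)^3\ge n^{-5}$. With (i), this gives $w_\vartheta(T)/\nu\le2\mu$ and

$$E_\Pi|\mu-w_\vartheta(T)/\nu|\le CJ/\sqrt n+Ce^{-cJ^2}.$$

Let $\zeta$ be a small constant. Let $\mathcal E$ be the event that some coloring $\mathbf x$, whose proportion of color 2 is within $\zeta$ of $\theta$, satisfies $\|\mathbf Y-M(\mathbf x,\eta)\|_\square\le C_0n^2b$. By (3), $P_\vartheta(\mathcal E^c)\le Ce^{-cn}$. Take $\hat\mu=1_{\mathcal E}w_\vartheta(\hat T)/\nu$. By (ii), (iii), and (9),

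$$E_\Pi|w_\vartheta(T)/\nu-\hat\mu|\le CJ^6r+Ce^{-J^2}+P_\Pi(\mathcal B)/\nu,$$

where $\mathcal B=\mathcal E\cap\{d(\hat T,T)>r,\ d(\hat T,\vartheta)\le2J\}$. It remains to bound $P_{\vartheta'}(\mathcal B)$ for every $\vartheta'\in[0,1]^4$.

Under $\vartheta'$, except with probability $Ce^{-cn}$, inequality (3) holds and the color proportion is within $\zeta$ of $\theta'$. Suppose that $\mathcal E$ also occurs. Comparing total sums gives $\bar p\le C\rho$, so $\|M(\mathbf X,\eta')-M(\mathbf x,\eta)\|_\square\le Cn^2b$. After renaming, Lemma 1 gives $|\eta'_{kl}-\eta_{kl}|\le Cb$ and $|\theta'-\theta|\le2\zeta+C/\sqrt D$. Lemma 2, with $q=\eta'$, $N_h=n\theta_h'$, and $\gamma/2$ in place of $\gamma$, then shows that $\vartheta'$ is admissible. Hence $P_{\vartheta'}(\mathcal B)\le Ce^{-cn}$ for inadmissible $\vartheta'$.

For admissible $\vartheta'$, (9) gives $P_{\vartheta'}(\mathcal B)\le Ce^{-J^2}$. If moreover $d(\vartheta',\vartheta)>3u^2$ with $J^2\le u\le\log^2n$, then $\mathcal B$ implies $d(\hat T,\vartheta')>2u^2$. By Proposition 1 and (2), this has probability at most $Ce^{-u}$. In this range of $u$, the set $\{d(\vartheta',\vartheta)\le3u^2\}$ has prior mass at most $C\nu u^8$. Summing over shells,

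$$P_\Pi(\mathcal B)\le C\nu J^{16}e^{-J^2}+Ce^{-\log^2n}\le C\nu e^{-J^2/2}.$$

The error of the Bayesian completion is thus at most $CJ^6r+Ce^{-cJ^2}$. Since $\gamma$ is arbitrary, this bound and (10) give the upper bounds in (b), and the sufficiency of $J_n\to\infty$ in (a).

### The lower bounds

Suppose $J_n\le\log n$; it may be bounded. Choose $\vartheta_0=(\theta,\eta)\in\Theta_n$ such that

$$J(\vartheta_0)\le J_n+1,\qquad|\theta-\tfrac12|\ge n^{-1/4},\qquad\vartheta_1:=(\theta+n^{-1/2},\eta)\in\Theta_n .$$

This is possible for large $n$, since moving $\theta$ by $O(n^{-1/4})$ multiplies $J(\vartheta)$ by $1+O(n^{-1/4})$.

Let $\omega$ be uniform on $\{0,1\}$, and draw the data from $P_{\vartheta_\omega}$. Put $\psi=P(\omega=1\mid\mathbf X,\mathbf Y)$ and $\bar\psi=E(\psi\mid\mathbf Y)$. Then $\psi$ is an increasing logistic function of $n_2$. Its increments are at most $C/\sqrt n$ everywhere, and at least $c/\sqrt n$ where $|n_2-n\theta|\le2\sqrt n$.

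The block sizes reveal the true names except with probability $Ce^{-c\sqrt n}$, so the a priori observer can compute $\psi$ outside that event. Comparing the risks for estimating $\omega$ under squared error gives

$$\delta_n^S\ge E(\psi-\bar\psi)^2-Ce^{-c\sqrt n}. \tag{11}$$

Under a completion, the added colors are independent of $\omega$ given $\mathbf Y$. The function $(\omega-\bar\psi)\,\mathrm{sign}(\psi-\bar\psi)$, with $\psi$ computed from the partition, then has mean zero. Comparing this with its mean for the true data gives

$$2\delta_n^C\ge E|\psi-\bar\psi|-Ce^{-c\sqrt n}. \tag{12}$$

Let $E_0$ denote expectation under $\vartheta_0$. Put

$$U_i=1\{X_i=2\}-P_{\vartheta_0}(X_i=2\mid\mathbf Y,\mathbf X_{-i}),\qquad U=\sum_iU_i .$$

Since $U$ is orthogonal to all functions of $\mathbf Y$,

$$2E(\psi-\bar\psi)^2\ge E_0(\psi-\bar\psi)^2\ge(E_0\psi U)^2/E_0U^2. \tag{13}$$

*One vertex.* Condition on $\mathbf X_{-i}$, with class sizes $N_1,N_2$. Let $P^{(k)}$ be the law of row $i$ when $X_i=k$, let $\Lambda=\log(P^{(2)}/P^{(1)})$, and let $\lambda$ attain $J(\vartheta_0)$. Up to constant factors, $E_0(U_i^2\mid\mathbf X_{-i})$ equals

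$$\sum\min(P^{(1)},P^{(2)})=\prod_hB_h(\lambda)^{N_h}\cdot\tilde E\min(e^{-\lambda\Lambda},e^{(1-\lambda)\Lambda}).$$

Here $\tilde E$ refers to the law proportional to $(P^{(1)})^{1-\lambda}(P^{(2)})^\lambda$; this is the tilting of Shannon, Gallager, and Berlekamp (1967). The last factor is at most 1. Also $|\log B_h|\le CD/n$ with $D=O(\log n)$. Averaging over $\mathbf X_{-i}$ therefore gives

$$E_0U_i^2\le C(\theta_1B_1+\theta_2B_2)^{n-1}\le Ce^{-J_n}. \tag{14}$$

Now suppose $|N_2-n\theta|\le\sqrt n$, an event of probability at least $1/2$. Optimality of $\lambda$ gives $\sum_h\theta_h(\log B_h)'(\lambda)=0$, and each derivative is $O(D/n)$. Hence $|\tilde E\Lambda|\le CD/\sqrt n$. The variance of $\Lambda$ under $\tilde E$ is $O(D)$. By Jensen's inequality, the last factor is at least $\exp(-\tilde E|\Lambda|)\ge e^{-C\sqrt D}$. Consequently

$$E_0\psi U=\sum_iE_0\big[U_i^2\,(\psi(N_2+1)-\psi(N_2))\big]\ge c\sqrt n\,e^{-J_n-C\sqrt D}. \tag{15}$$

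*Two vertices.* Define $U_1^0,U_2^0$ like $U_1,U_2$, but without conditioning on $Y_{12}$. Then $U_1^0$ involves neither $X_2$ nor $Y_{12}$, and symmetrically for $U_2^0$. Thus $E_0U_1^0U_2=E_0U_1U_2^0=E_0U_1^0U_2^0=0$, and

$$E_0U_1U_2=E_0(U_1-U_1^0)(U_2-U_2^0)\le E_0(U_1-U_1^0)^2 .$$

Revealing $Y_{12}$ changes the conditional log odds of $X_1$ by a bounded amount $\tau$. Its second moment, given all colors and all other edges, is $O(D/n)$. Moreover $|U_1-U_1^0|$ is at most $C|\tau|$ times the conditional variance of $X_1$ before $Y_{12}$ is revealed. The mean of that variance is $O(e^{-J_n})$, as in (14). Hence $E_0U_1U_2\le C(D/n)e^{-J_n}$, and

$$E_0U^2\le Cn(1+D)e^{-J_n}.$$

Together with (13) and (15), this yields

$$E(\psi-\bar\psi)^2\ge c\,e^{-J_n-C\sqrt{J_n}}. \tag{16}$$

By (11), this is the lower bound for $\delta_n^S$ in (b). Applied along a subsequence on which $J_n$ is bounded, it also completes (a).

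Finally, let $J_n\to\infty$. Let $\hat\psi$ be $\psi$ evaluated at $n\hat\theta$, with $\hat\theta$ named so as to lie on the same side of $1/2$ as $\theta$. By (9),

$$E(\psi-\bar\psi)^4\le16E(\psi-\hat\psi)^4\le Cr^4 .$$

Hölder's inequality and (16) give

$$E|\psi-\bar\psi|\ge\frac{(E(\psi-\bar\psi)^2)^{3/2}}{(E(\psi-\bar\psi)^4)^{1/2}}\ge e^{-(1/2+5\gamma+o(1))J_n}.$$

Since $\gamma$ is arbitrary, (12) finishes the proof of Theorem 1. ∎

### Proof of Theorem 2

For both parameters, $-n\sum_h\theta_h\log B_h(\lambda)$ is at most $(1+o(1))n\theta_1p$, uniformly in $\lambda$. For fixed $\lambda$ it equals $(1-\lambda+o(1))n\theta_1p$. This gives the value of $J$.

An edge joins the two blocks with probability 0 under $\vartheta_0$, and with probability tending to $1-e^{-\theta_1\theta_2}$ under $\vartheta_1$. It therefore suffices to show that $\|P^Y_{\vartheta_0}-P^Y_{\vartheta_1}\|_{TV}\to0$.

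Consider the operation that picks a random vertex of each color, joins them, and recolors the vertex of color 2 with color 1. Let $\ell$ be the number of vertices of degree one. Under $\vartheta_0$,

$$E(\ell\mid\mathbf X)=n_1(n_1-1)p(1-p)^{n_1-2},$$

which is $n^{\gamma+o(1)}$ with probability tending to 1. The probability that two given vertices of color 1 both have degree one is asymptotic to the product of the separate probabilities. By Chebyshev's inequality, $\ell/E(\ell\mid\mathbf X)\to1$ in probability.

Each vertex of degree one gives one way of undoing the operation. Apart from the negligible case of an empty block, the image of $P_{\vartheta_0}$ therefore has density

$$\frac{\ell\,\theta_2}{\theta_1p(1-p)^{n_1-2}(n_1-1)(n_2+1)}=\frac{\ell}{E(\ell\mid\mathbf X)}\cdot\frac{\theta_2n_1}{\theta_1(n_2+1)}$$

with respect to $P_{\vartheta_0}$. This tends to 1 in probability. So the operation, and hence any fixed number of repetitions of it, changes $P_{\vartheta_0}$ by $o(1)$ in total variation.

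Under $\vartheta_1$, up to $o(1)$ in total variation, the number of edges between the blocks is Poisson with mean $\theta_1\theta_2$, independently of the colors and the other edges. Given that this number is $k$, the uncolored graph can be coupled with the result of $k$ operations with probability $1-o(1)$. Hence $\|P^Y_{\vartheta_0}-P^Y_{\vartheta_1}\|_{TV}\to0$. ∎
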